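\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mse}{mse}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\title{A Short Proof of the Saddle Point Criterion for\\ Wasserstein Distributionally Robust Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
We consider minimax mean square estimation in a linear model whose parameter and noise are independent, with distributions ranging over two Wasserstein balls centered at Gaussians. Ding, Song, Niu, Cao and Shi proved that this game has a saddle point if and only if a matrix built from a convex program and its multipliers is negative semidefinite. We give a short proof of their theorem under the same hypotheses. Expanding a square expresses the risk of the candidate estimator, under any product distribution, in terms of the quadratic form of that matrix. Sufficiency is immediate from this identity, and necessity follows by evaluating it at a small shift of the means. No minimax theorem and no duality theory for nonconvex quadratic programs is needed. We also recover their sufficient condition for small radii.

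\section{Introduction}

Distributionally robust estimation is a game in which a statistician chooses an estimator and an adversary chooses a distribution close to a nominal one. If the game has a saddle point, the robust estimator is the Bayes estimator for a least favorable distribution. For a Gaussian nominal model, this is so when the joint law of the parameter and the observation ranges over a Kullback--Leibler ball \cite{levy} or a Wasserstein ball \cite{shafieezadeh}.

The situation changes when the parameter and the noise are independent and each has its own Wasserstein ball, because the adversary's set is then nonconvex. Nguyen et al.\ \cite{nguyen} reduced the maximin problem to a convex program over covariance matrices and stated that its solution gives a saddle point. Ding et al.\ \cite{ding} showed that this can fail, since the adversary may profit from moving both means at once. Linear-quadratic control shows a similar contrast between a single ball \cite{nylof} and independent noises with uncertain means \cite{schobi}.

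The main theorem of Ding et al.\ \cite[Theorem 3.6]{ding} decides exactly when a saddle point exists. Their proof, the only one we know, first passes to a game between affine estimators and Gaussian laws, and then to a Lagrangian game. It exchanges suprema and infima using Sion's theorem, a minimax theorem for coercive functions, and the strong duality theorem of Ye and Zhang \cite{ye} for nonconvex quadratic programs with two constraints. Finally, it uses two results of \cite{nguyen} to show that the Lagrangian game has a unique saddle point.

This paper replaces that chain of reductions by a direct calculation. Its contributions are the following.
\begin{itemize}
\item We derive an exact formula for the risk of the candidate estimator under every product distribution, Gaussian or not (Lemma \ref{identity}).
\item We obtain both directions of \cite[Theorem 3.6]{ding} from this formula (Theorem \ref{main}). No result of \cite{ding} or \cite{nguyen} is used.
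\item We deduce the small-radius condition \cite[Theorem 3.7]{ding} from the Cauchy--Schwarz inequality (Theorem \ref{small}).
\end{itemize}

The argument adapts several known ideas. Its model is the proof of the optimality conditions for the trust-region problem by Mor\'e and Sorensen \cite{more}: expand the Lagrangian around a stationary point, then test it along the constraint surface. Lemma \ref{factor} combines Gelbrich's bound \cite{gelbrich} with the description of the Bures distance by matrix factors \cite{bhatia}, and we include its proof. Equation \eqref{stationary} is a linear instance of the first-order conditions in Wasserstein space \cite{lanzetti}, and a factored form of the worst-case covariance formula in \cite{nguyen}. Sufficiency is a Lagrangian bound in \cite{ding} as well, and trading variance for a shift of the means is the mechanism of the counterexamples in \cite{ding,schobi}.

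Section 2 sets up the game. Section 3 proves the criterion and the small-radius condition. Section 4 illustrates the calculation in the scalar case, and Section 5 concludes.

\medskip
\noindent\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $X^\dagger$ for the Moore--Penrose inverse. The symbols $\succeq$ and $\succ$ refer to the positive semidefinite order, and $X^{1/2}$ is the positive semidefinite square root. The index $i$ ranges over the labels $x$ and $w$.

\section{Problem Formulation}

A parameter $x\in\R^n$ is observed through $y=Hx+w$, where $H\in\R^{m\times n}$ is known and the noise $w\in\R^m$ is independent of $x$. Let $\mathcal F$ be the set of measurable maps $f:\R^m\to\R^n$. If $(x,w)$ has law $P$, put
\[
\mse(f,P)\triangleq\E\|x-f(Hx+w)\|^2 .
\]
The squared Wasserstein distance $W_2^2$ between two laws with finite second moments is the minimum of $\E\|z-\hat z\|^2$ over all couplings $(z,\hat z)$ of these laws. The minimum is attained \cite[Theorem 4.1]{villani}. The game is
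\begin{equation}
\inf_{f\in\mathcal F}\ \sup_{P\in\B}\ \mse(f,P),\qquad
\B\triangleq\Big\{P_x\times P_w\ \Big|\ W_2\big(P_i,\mathcal N(\hat\mu_i,\hat\Sigma_i)\big)\le\rho_i,\ i=x,w\Big\}.
\tag{WDRE}\label{game}
\end{equation}
A saddle point is a pair $(f^\circ,P^\circ)\in\mathcal F\times\B$ such that
\[
\mse(f^\circ,P)\le\mse(f^\circ,P^\circ)\le\mse(f,P^\circ)\qquad\text{for all }f\in\mathcal F,\ P\in\B .
\]
We work under the hypothesis of \cite[Theorems 3.6 and 3.7]{ding}.

\medskip
\noindent\textbf{Assumption 1.} For $i=x,w$, we have $\rho_i>0$ and $\hat\Sigma_i\succ0$.
\medskip

Translating $x$, $w$ and the estimator, we may take $\hat\mu_x=0$ and $\hat\mu_w=0$. Let $R_i\triangleq\hat\Sigma_i^{1/2}$. A \emph{realization} of a product law $P$ consists of two independent square-integrable pairs $(x,\xi_x)$ and $(w,\xi_w)$ with $(x,w)\sim P$, $\xi_x\sim\mathcal N(0,I_n)$ and $\xi_w\sim\mathcal N(0,I_m)$. Its \emph{costs} are
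\[
c_x\triangleq\E\|x-R_x\xi_x\|^2,\qquad c_w\triangleq\E\|w-R_w\xi_w\|^2 .
\]
By the definition of $W_2$, a product law belongs to $\B$ exactly when it has a realization with $c_x\le\rho_x^2$ and $c_w\le\rho_w^2$.

\section{The Existence of a Saddle Point for (\ref{game})}

We first describe the convex program that appears in the criterion. We then prove the risk identity and the criterion, and finally specialize to small radii.

\subsection{The Convex Problem over Covariance Matrices}

Under a product law with covariances $\Sigma_x$ and $\Sigma_w$, the best affine estimator has risk
\begin{align*}
\phi(\Sigma_x,\Sigma_w)
&\triangleq\min_{G\in\R^{n\times m}}\Tr\big[(I_n-GH)\Sigma_x(I_n-GH)^\top+G\Sigma_wG^\top\big]\\
&=\Tr\big[\Sigma_x-\Sigma_xH^\top(H\Sigma_xH^\top+\Sigma_w)^\dagger H\Sigma_x\big].
\end{align*}
The first expression shows that $\phi$ is concave and is nondecreasing in each argument. Define the convex functions
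\[
d_i(\Sigma)\triangleq\Tr\big[\Sigma+\hat\Sigma_i-2(R_i\Sigma R_i)^{1/2}\big],
\]
and consider the problem
\begin{equation}\label{convex}
V\triangleq\max\big\{\phi(\Sigma_x,\Sigma_w)\ \big|\ \Sigma_i\succeq0,\ d_i(\Sigma_i)\le\rho_i^2,\ i=x,w\big\}.
\end{equation}
As usual \cite[Proposition 5.1.5]{bertsekas}, $(\Sigma_x^*,\Sigma_w^*,\gamma_x,\gamma_w)$ is a \emph{primal and dual optimal pair} when $(\Sigma_x^*,\Sigma_w^*)$ is feasible, $\gamma_i\ge0$, $\gamma_id_i(\Sigma_i^*)=\gamma_i\rho_i^2$, and $(\Sigma_x^*,\Sigma_w^*)$ maximizes
\[
g(\Sigma_x,\Sigma_w)\triangleq\phi(\Sigma_x,\Sigma_w)-\gamma_xd_x(\Sigma_x)-\gamma_wd_w(\Sigma_w)
\]
over all $\Sigma_x,\Sigma_w\succeq0$. Such a pair exists, because the feasible set is compact, $\phi$ is upper semicontinuous, and $(\hat\Sigma_x,\hat\Sigma_w)$ satisfies Slater's condition. Fix any such pair from now on.

The first lemma relates $d_i$ to the cost of a realization.

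\begin{lemma}\label{factor}
Let $\xi$ be standard normal, and let $z$ be a random vector on the same probability space with covariance $\Sigma$. Then $d_i(\Sigma)\le\E\|z-R_i\xi\|^2$. In particular, $d_i(XX^\top)\le\|X-R_i\|_F^2$ for every square matrix $X$ of the size of $R_i$.
\end{lemma}

\begin{proof}
Let $C=\E[z\xi^\top]$. The covariance of $z-C\xi$ is $\Sigma-CC^\top$, so $CC^\top\preceq\Sigma$. The trace of a matrix is at most the sum of its singular values, hence
\[
\E\langle z,R_i\xi\rangle=\Tr(R_iC)\le\Tr\big[(R_iCC^\top R_i)^{1/2}\big]\le\Tr\big[(R_i\Sigma R_i)^{1/2}\big].
\]
Expand $\E\|z-R_i\xi\|^2$ and use $\E\|z\|^2\ge\Tr\Sigma$. For the last claim, take $z=X\xi$.
\end{proof}

The second lemma ensures that the inverse in the criterion exists. If $H=0$, then $\phi$ does not depend on $\Sigma_w$ and every feasible $\Sigma_w^*$ is optimal. In that case we take $\Sigma_w^*\succ0$, as the statement of the criterion presupposes.

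\begin{lemma}\label{definite}
The matrices $\Sigma_x^*$ and $\Sigma_w^*$ are positive definite.
\end{lemma}

\begin{proof}
Replace each singular $\Sigma_i^*$ by $\Sigma_i^*+t\hat\Sigma_i^{-1}$. This adds $tI$ to the singular matrix $R_i\Sigma_i^*R_i$, so the increment of $d_i$ is at most $t\Tr\hat\Sigma_i^{-1}-2\sqrt t$, which is negative for small $t>0$. Since $\phi$ does not decrease, we obtain a positive definite maximizer of $g$, and $\gamma_i=0$ for each replaced index $i$. At positive definite arguments,
\[
\phi(\Sigma_x,\Sigma_w)=\Tr\big[(\Sigma_x^{-1}+H^\top\Sigma_w^{-1}H)^{-1}\big].
\]
This increases strictly when $\Sigma_x$ is doubled, and also when $\Sigma_w$ is doubled if $H\ne0$. Doubling a replaced matrix would therefore increase $g$, so no matrix was replaced.
\end{proof}

\subsection{The Necessary and Sufficient Condition}

Define $A\triangleq\Sigma_x^*H^\top(H\Sigma_x^*H^\top+\Sigma_w^*)^{-1}$, $K\triangleq I_n-AH$ and
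\begin{equation}\label{matrix}
M\triangleq\begin{bmatrix}K^\top K-\gamma_xI_n&K^\top A\\A^\top K&A^\top A-\gamma_wI_m\end{bmatrix}.
\end{equation}
The quadratic form of $M$ is
\[
Q(u,v)\triangleq\|Ku+Av\|^2-\gamma_x\|u\|^2-\gamma_w\|v\|^2 .
\]
The candidate saddle point is $f^*(y)\triangleq Ay$ together with $P^*\triangleq\mathcal N(0,\Sigma_x^*)\times\mathcal N(0,\Sigma_w^*)$. Under $P^*$, the estimate $f^*(y)$ is the conditional mean of $x$ given $y$, so
\begin{equation}\label{bayes}
\mse(f,P^*)=V+\E_{P^*}\|f(y)-f^*(y)\|^2\qquad\text{for all }f\in\mathcal F .
\end{equation}
Put $L_i\triangleq R_i^{-1}(R_i\Sigma_i^*R_i)^{1/2}$ and $D_i\triangleq L_i-R_i$. Multiplying out, and using feasibility and complementary slackness, gives
\begin{equation}\label{slack}
L_iL_i^\top=\Sigma_i^*,\qquad\|D_i\|_F^2=d_i(\Sigma_i^*)\le\rho_i^2,\qquad\gamma_i\|D_i\|_F^2=\gamma_i\rho_i^2 .
\end{equation}
Thus the realization $x=L_x\xi_x$, $w=L_w\xi_w$ shows that $P^*\in\B$. The next lemma compares every other realization with this one.

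\begin{lemma}\label{identity}
Given a realization of a product law $P$, set $p=x-L_x\xi_x$ and $q=L_w\xi_w-w$. Then
\begin{equation}\label{risk}
\mse(f^*,P)=V+\gamma_x(c_x-\rho_x^2)+\gamma_w(c_w-\rho_w^2)+\E\,Q(p,q).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Stationarity.} For $X\in\R^{n\times n}$ and $Y\in\R^{m\times m}$, let
\[
\Psi(X,Y)=\min_G\big(\|(I_n-GH)X\|_F^2+\|GY\|_F^2\big)-\gamma_x\|X-R_x\|_F^2-\gamma_w\|Y-R_w\|_F^2 .
\]
By Lemma \ref{factor} and \eqref{slack},
\[
\Psi(X,Y)\le g(XX^\top,YY^\top)\le g(\Sigma_x^*,\Sigma_w^*)=\Psi(L_x,L_w),
\]
so $(L_x,L_w)$ is an unconstrained maximizer of $\Psi$. Near this point the minimizer $G=XX^\top H^\top(HXX^\top H^\top+YY^\top)^{-1}$ is a smooth function of $(X,Y)$. The derivative in $G$ vanishes at a minimizer, so the chain rule lets us differentiate $\Psi$ with $G=A$ held fixed. This gives
\begin{equation}\label{stationary}
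K^\top KL_x=\gamma_xD_x,\qquad A^\top AL_w=\gamma_wD_w .
\end{equation}

\textbf{Step 2: Expanding the square.} The estimation error is
\[
x-f^*(y)=Kx-Aw=e+(Kp+Aq),\qquad\text{where }e=KL_x\xi_x-AL_w\xi_w ,
\]
and $\E\|e\|^2=V$. The centered vector $\xi_w$ is independent of $p$, and $\xi_x$ is independent of $q$. Also $c_x=\E\|D_x\xi_x+p\|^2$ and $c_w=\E\|D_w\xi_w-q\|^2$. Hence \eqref{stationary} and \eqref{slack} give
\begin{align*}
2\,\E\langle e,Kp\rangle&=\phantom{-}2\gamma_x\,\E\langle D_x\xi_x,p\rangle=\gamma_x\big(c_x-\rho_x^2-\E\|p\|^2\big),\\
2\,\E\langle e,Aq\rangle&=-2\gamma_w\,\E\langle D_w\xi_w,q\rangle=\gamma_w\big(c_w-\rho_w^2-\E\|q\|^2\big).
\end{align*}
Adding these two terms to $\E\|e\|^2+\E\|Kp+Aq\|^2$ proves \eqref{risk}.
\end{proof}

We can now prove the criterion of Ding et al.

\begin{theorem}[{\cite[Theorem 3.6]{ding}}]\label{main}
Let Assumption 1 hold, and let $M$ be the matrix \eqref{matrix} formed from any primal and dual optimal pair of \eqref{convex}. Then \eqref{game} has a saddle point if and only if $M\preceq0$. In that case $(f^*,P^*)$ is a saddle point.
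\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Suppose $M\preceq0$. Every $P\in\B$ has a realization with $c_i\le\rho_i^2$, so \eqref{risk} gives $\mse(f^*,P)\le V$. Together with \eqref{bayes}, this says that $(f^*,P^*)$ is a saddle point.

\textbf{Necessity.} Let $(f^\circ,P^\circ)$ be a saddle point. By Lemma \ref{factor}, the covariances of $P^\circ$ are feasible in \eqref{convex}, so some affine estimator has risk at most $V$ under $P^\circ$. Therefore
\begin{equation}\label{upper}
\mse(f^\circ,P)\le\mse(f^\circ,P^\circ)\le V\qquad\text{for all }P\in\B .
\end{equation}
Take $P=P^*$, under which $y$ is a nondegenerate Gaussian vector. Then \eqref{bayes} shows that $f^\circ=f^*$ Lebesgue almost everywhere.

Fix $u\in\R^n$ and $v\in\R^m$. We shift the means in these directions and pay for the shift by shortening the displacements $D_i\xi_i$. For small $\varepsilon>0$, let $P_\varepsilon$ be the law of
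\begin{align*}
x&=(R_x+s_xD_x)\xi_x+\varepsilon u,& s_x&=\sqrt{1-\varepsilon^2\|u\|^2/\rho_x^2},\\
w&=(R_w+s_wD_w)\xi_w-\varepsilon v,& s_w&=\sqrt{1-\varepsilon^2\|v\|^2/\rho_w^2},
\end{align*}
where $\xi_x$ and $\xi_w$ are independent standard normal vectors. The costs satisfy
\[
c_i-\rho_i^2=s_i^2\big(\|D_i\|_F^2-\rho_i^2\big).
\]
By \eqref{slack}, it follows that $P_\varepsilon\in\B$ and $\gamma_i(c_i-\rho_i^2)=0$. Moreover,
\[
p=\varepsilon u-(1-s_x)D_x\xi_x,\qquad q=\varepsilon v+(1-s_w)D_w\xi_w,\qquad 1-s_i=O(\varepsilon^2).
\]
Under $P_\varepsilon$ the vector $y$ is Gaussian, and its covariance tends to $H\Sigma_x^*H^\top+\Sigma_w^*\succ0$. So for small $\varepsilon$ it has a density, and $f^\circ$ and $f^*$ have the same risk. Now \eqref{upper} and \eqref{risk} give
\[
V\ge\mse(f^\circ,P_\varepsilon)=\mse(f^*,P_\varepsilon)=V+\varepsilon^2Q(u,v)+O(\varepsilon^4).
\]
Thus $Q(u,v)\le0$ for all $u$ and $v$, that is, $M\preceq0$.
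\end{proof}

\begin{remark}
The same proof shows that the absence of a saddle point forces a strict duality gap. By Lemma \ref{factor} and \eqref{bayes}, the maximin value is $V$. Suppose that $\sup_{P\in\B}\mse(f_k,P)\to V$ for some estimators $f_k$. By \eqref{bayes}, a subsequence converges to $f^*$ almost everywhere. Fatou's lemma gives $\mse(f^*,P_\varepsilon)\le V$, and $M\preceq0$ follows as above.
\end{remark}

\subsection{The Sufficient Condition for Small Radii}

Equation \eqref{stationary} also bounds the multipliers from below. The bound is a form of the one used to start a bisection in \cite{shafieezadeh} and \cite[Proposition 4]{nylof}. Put $\sigma_i\triangleq\lambda_{\min}(\hat\Sigma_i)^{1/2}$ and $\theta_i\triangleq\rho_i/(\rho_i+\sigma_i)$.

\begin{theorem}[{\cite[Theorem 3.7]{ding}}]\label{small}
Let Assumption 1 hold. If $\rho_x\rho_w\le\sigma_x\sigma_w$, then \eqref{game} has a saddle point.
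\end{theorem}

\begin{proof}
Let $\beta$ be the largest eigenvalue of $K^\top K$, with unit eigenvector $a$. By \eqref{stationary},
\[
L_x^\top(\gamma_xI_n-K^\top K)L_x=\gamma_xL_x^\top R_x=\gamma_x(R_x\Sigma_x^*R_x)^{1/2}\succeq0 .
\]
Since $L_x$ is invertible, $\beta\le\gamma_x$. Multiplying the first equation of \eqref{stationary} on the left by $a^\top$ gives $\beta a^\top R_x=(\gamma_x-\beta)a^\top D_x$. Taking norms, we get $\beta\sigma_x\le(\gamma_x-\beta)\rho_x$, that is, $\beta\le\theta_x\gamma_x$. In the same way, $\lambda_{\max}(A^\top A)\le\theta_w\gamma_w$. The Cauchy--Schwarz inequality now gives
\[
\|Ku+Av\|^2\le\Big(\sqrt{\theta_x\gamma_x}\,\|u\|+\sqrt{\theta_w\gamma_w}\,\|v\|\Big)^2
\le(\theta_x+\theta_w)\big(\gamma_x\|u\|^2+\gamma_w\|v\|^2\big).
\]
The hypothesis is equivalent to $\theta_x+\theta_w\le1$. Hence $M\preceq0$, and Theorem \ref{main} applies.
\end{proof}

\section{The Scalar Case}

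Let $m=n=1$ and $H\ne0$. On positive arguments $\phi$ is strictly increasing in both variances, so $L_i=\sigma_i+\rho_i$ and $D_i=\rho_i$. Equation \eqref{stationary} gives $\gamma_x=K^2/\theta_x>0$ and $\gamma_w=A^2/\theta_w>0$, and therefore
\[
\det M=\gamma_x\gamma_w(1-\theta_x-\theta_w).
\]
The condition of Theorem \ref{small} is thus also necessary in this case, as observed in \cite{ding}.

The counterexample of \cite{ding} has $H=1$, $\sigma_i=1$ and $\rho_i=2$. Here $L_i=3$, $A=K=\frac12$, $\gamma_i=\frac38$, $V=\frac92$ and $Q(u,v)=\frac12uv-\frac18(u^2+v^2)$. Its profitable deviation is realized by $x=2\xi_x+\sqrt3$ and $w=2\xi_w-\sqrt3$. This realization has $c_i=\rho_i^2$, $p=\sqrt3-\xi_x$ and $q=\sqrt3+\xi_w$. Formula \eqref{risk} gives the risk $\frac92+\frac32-1=5$, in agreement with the value computed there.

\section{Conclusion}

Both directions of the saddle point criterion follow from the identity \eqref{risk}. If $M\preceq0$, no feasible deviation raises the risk of $f^*$. Otherwise, a mean shift of size $\varepsilon$ in a positive direction of $M$, paid for by shortening the displacements, raises the risk at order $\varepsilon^2$. The further results of \cite{ding}, on singular nominal covariances and on the best affine estimator when no saddle point exists, are not needed for the criterion and are not treated here.

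\end{document}
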